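# The Cost of a Common Prior in Mean-Variance Drawdown Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can one prior protect every investor against non-stationarity? This paper studies mean-variance investors who share a risk model, face a finite set of possible returns, and differ in their convex constraints and holding costs. There are no trading costs. Each investor has a prior that keeps her worst-case drawdown over $N$ periods of order $\log N$. A single prior does this for all investors if and only if there is one risky asset.

With $d\ge2$ non-redundant assets, every prior leaves some investor with a drawdown of order at least $N^{(d-1)/(3d+5)}$. If the prior keeps the frictionless investor's drawdown logarithmic, the bound rises to $N^{(d-1)/(d+3)}$ up to logarithms, and for two assets this exponent $1/5$ is exact. In an explicit market with at least $\sqrt N$ assets, the best common guarantee is of order $\sqrt N$, and a moving average attains it.

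KEYWORDS: common prior, drawdown control, non-stationary returns, adaptive regret, U-calibration, cost of robustness.

## 1 Introduction

Asset management rests on a division of labor. A research team publishes expected returns, and managers with different mandates feed these numbers into their own optimizers. Bayesian decision theory endorses the arrangement: beliefs describe the market, preferences describe the investor, and good beliefs are good for everyone. Does the arrangement survive when returns can change in arbitrary ways?

Chassang (2018) measures robustness to such change by worst-case drawdowns. He shows that full-support priors over hidden Markov chains of a given size produce drawdowns linear in the horizon, and argues that priors are better seen as a by-product of preferences. A Bayesian can reply that the fault lies with hidden Markov chains, and that a better model would serve everybody. Assessing this reply requires looking at all priors, and at more than one investor.

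This paper does so for mean-variance investors with a common risk model, arbitrary convex frictions on holdings, and no trading costs. An investor's drawdown is her largest payoff shortfall, over any time window, against any fixed allocation. Two benchmarks frame the problem. If only the full horizon counts, the historical mean gives *every* investor regret $O(\log N)$. If only one investor counts, a suitable prior gives her regret $O(\log N)$ on *every* window. The question is whether one prior can do both. There are four findings.

First, with one risky asset it can. One prior, which does not depend on the horizon, gives all investors drawdowns $O(\log N)$. This is the optimal order even for a single investor.

Second, with two or more non-redundant assets it cannot. In every such market, every prior exposes some investor to polynomial drawdowns. The conflict is between one investor's fear of missing out and another's fear of loss. If beliefs move fast enough to hold the frictionless investor's drawdown below $D$, then an investor with holding costs can fall behind the safe asset by an amount of order
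$$D^{-1}(N/D)^{(d-1)/(d+3)}.$$
For logarithmic $D$, the exponent approaches one as $d$ grows.

Third, this bound is sharp for two assets and logarithmic $D$. Among priors that give the frictionless investor logarithmic drawdowns, the best guarantee for the worst-off investor is $N^{1/5}$, up to logarithms.

Fourth, a moving average guarantees all investors drawdowns of at most $6\sqrt N$ in any market. In an explicit market with at least $\sqrt N$ assets, no prior improves on this order. Common priors can thus be robust in Chassang's sense of sublinear drawdowns, but sharing a prior can raise the optimal rate from $\log N$ to $\sqrt N$.

The paper connects two literatures in online learning. Logarithmic regret on every interval, for a given curved loss, goes back to Hazan and Seshadhri (2009); see also Adamskiy et al. (2016). Forecasting for an unknown decision maker is the U-calibration problem of Kleinberg et al. (2023). Luo, Senapati and Sharan (2024) show that the historical mean has logarithmic full-horizon regret for all Lipschitz proper losses, with any number of outcomes. Frongillo et al. (2026) seek fast rates for smooth losses together with guarantees for all bounded ones. The results here show that once every interval counts, a deterministic forecaster can keep the logarithmic rate for two outcomes, but not for three.

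Two recent papers are closest. Bechavod, Lu and Roth (2025) give square-root guarantees on all intervals to a finite collection of decision makers. Liu, Luo and Ratliff (2026) prove an $N^{1/3}$ lower bound for Lipschitz proper losses in binary omniprediction, where benchmarks depend on contexts. Their construction, like the one in Section 5.1, uses phases and losses whose curvature is adjusted phase by phase. Here the benchmark is a constant allocation, the binary problem has a logarithmic rate, and the lower bound comes from the geometry of several assets.

The upper bounds use defensive forecasting (Vovk, Takemura and Shafer, 2005; Chernov and Vovk, 2009), the threshold representation of binary losses (Schervish, 1989), and chaining with a quadratic offset (Rakhlin and Sridharan, 2014). Cap packings and the exponent $(d-1)/(d+3)$ are familiar from the estimation of convex sets (Guntuboyina, 2012).

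Section 2 sets up the model and Section 3 records the benchmarks. Section 4 treats one risky asset and Section 5 treats several. Section 6 concludes. Appendix A covers proper losses and log utility, and Appendix B contains the proofs.

## 2 Framework

### 2.1 Setup

**Returns.** There are $d$ risky assets, a safe asset, and $N\ge2$ periods. In each period nature picks a vector of excess returns $r_t\in M$. Let $\overline M$ be the convex hull of $M$, and $B$ the closed Euclidean unit ball.

**Assumption 1.** *The set $M\subset B$ is finite, and $0$ lies in the interior of $\overline M\subset\mathbb R^d$.*

The second condition rules out arbitrage and redundant assets.

**Investors.** An investor is described by a closed proper convex *friction* $c:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. Her payoff from holding $a$ for one period is
$$u_c(a,r)=\langle a,r\rangle-\tfrac12|a|^2-c(a).$$
The risk model is fixed and normalized to the identity. Frictions can represent position limits, factor neutrality, shorting fees, or additional risk aversion. The *frictionless investor* has $c=0$. Payoffs add over time.

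**Priors.** A prior $\mu$ gives the conditional distribution of $r_t$ after each history. Its conditional mean $p_t$ is the *forecast*, and the Bayesian optimal allocation is $a_t=\arg\max_a u_c(a,p_t)$. Every map from histories to $\overline M$ is the forecast of some prior, so we work with forecasts directly.

### 2.2 Drawdowns

A *window* is a set $I\subset\{1,\dots,N\}$ of consecutive periods.

**Definition 1.** *The worst-case drawdown of investor $c$ under prior $\mu$ is*
$$\mathcal D_N(\mu,c)=\max_{\mathbf r\in M^N}\ \max_I\ \sup_a\ \sum_{t\in I}\big[u_c(a,r_t)-u_c(a_t,r_t)\big].$$
*If $c(0)=0$, her worst-case net loss against the safe asset is*
$$\mathcal L_N(\mu,c)=\max_{\mathbf r\in M^N}\ -\sum_{t=1}^Nu_c(a_t,r_t)\ \le\ \mathcal D_N(\mu,c).$$

The supremum over $a$ in the first display is called her *regret* on $I$.

**Definition 2.** *The best common guarantee is $\mathcal V_N(M)=\inf_\mu\sup_c\mathcal D_N(\mu,c)$.*

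Throughout, $\nu$ and $C$ are positive constants that depend at most on $M$ and may change from line to line.

### 2.3 Value functions

Let $G(p)=\max_a u_c(a,p)$. By conjugate duality, $c\mapsto G$ is a bijection from frictions onto the class $\mathcal G$ of convex functions on $\mathbb R^d$ with 1-Lipschitz gradient (Bauschke and Combettes, 2011, Theorem 18.15). The optimal allocation is $\nabla G(p)$, and it pays $-\ell_G(p,r)$, where
$$\ell_G(p,r)=\langle\nabla G(p),p-r\rangle-G(p).$$
This expression is linear in $G$ and affine in $r$. For any differentiable convex $G$,
$$\ell_G(p,m)\ge-G(m).\tag{1}$$

Put $G_q(p)=G(p)-G(q)-\langle\nabla G(q),p-q\rangle$. Then $\ell_G(p,r)-\ell_G(q,r)=\ell_{G_q}(p,r)$. The best fixed allocation on $I$ is $\nabla G(q)$, where $q\in\overline M$ is the average return on $I$. Regret on $I$ therefore equals
$$\sum_{t\in I}\ell_{G_q}(p_t,r_t).\tag{2}$$
We have $G_q\in\mathcal G$, $G_q\ge0$, and $G_q\le2$ on $B$. Finally, every nonnegative $G\in\mathcal G$ satisfies
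$$|\nabla G|^2\le2G,\tag{3}$$
because $0\le G(p-\nabla G(p))\le G(p)-\frac12|\nabla G(p)|^2$.

## 3 Two Benchmarks

The statements in this section adapt known arguments. They fix the scale for what follows.

### 3.1 Moving averages

**Proposition 1.** *Let $p_1\in\overline M$ and $p_{t+1}=p_t+(r_t-p_t)/n_t$, where $n_t\ge1$ and $n_{t+1}\le n_t+1$. On a window $I$ starting at $s$, every investor's regret is at most $2(n_s-1)+\sum_{t\in I}2/n_t$.*

The historical mean, $n_t=t$, gives everyone full-horizon regret at most $2+2\log N$. The choice $n_t=\sqrt t$ gives $\mathcal V_N(M)\le6\sqrt N$.

### 3.2 A prior for each investor

A *test* $f$ specifies, after each history, a function $f_t:\overline M\to\mathbb R^d$. It can be read as a bet that the forecast errs in direction $f_t(p_t)$.

**Lemma 1** (defensive forecasting). *Let $\pi$ be a probability measure on tests. Suppose that for each history and each $p$, the function $f_t$ is continuous at $p$ for $\pi$-almost every $f$. Then there is a prior such that, for all $N$, all returns and all windows,*
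$$\int\exp\Big(\sum_{t\in I}\big[\langle f_t(p_t),p_t-r_t\rangle-2|f_t(p_t)|^2\big]\Big)\,d\pi(f)\le(N+1)^2.$$

**Proposition 2.** *(i) For any $m$ investors, some prior gives each of them a drawdown of at most $18\log(N+1)+4\log m+2$, for all $N$.*

*(ii) Every prior satisfies $\mathcal D_N(\mu,0)\ge\nu\log N$, where $\nu$ depends only on the diameter of $M$.*

## 4 One Risky Asset

**Proposition 3** (a prior for everyone). *Let $d=1$. There is a prior $\mu$ such that $\mathcal D_N(\mu,c)\le C\log N$ for all $N$ and all investors $c$. The constant $C$ is absolute.*

This does not follow by applying Proposition 2 to a net of investors, since the logarithm of the size of such a net grows polynomially with its accuracy. The proof instead writes each investor as a mixture of threshold rules. On any given window, the relevant mixture can be represented by a random set of $O(\log N)$ thresholds. Describing that set is expensive only when the thresholds are far apart, and then the investor has earned enough to cover the expense.

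## 5 Multi-Asset Allocation

### 5.1 Fragility of every prior

**Proposition 4.** *Let $d\ge2$. There is $\nu>0$, depending only on $M$, with the following property. Suppose $1\le D\le\nu N$ and $\mathcal D_N(\mu,0)\le D$. Then some investor with a finite holding cost $c\ge0$, $c(0)=0$, has*
$$\mathcal L_N(\mu,c)\ \ge\ \frac{\nu}{D}\Big(\frac ND\Big)^{\frac{d-1}{d+3}}.$$

Nature cycles through regimes whose mean returns lie on a sphere. To protect the frictionless investor, forecasts must travel toward each new mean. Along the way they cross thresholds at which other investors open positions. When a regime ends, the most recently opened positions have not had time to pay off, and some show a loss. On a line, a more extreme regime in the same direction would repay that loss. On a sphere there are many directions that do not repay one another, and a single convex cost function collects the losses from all of them.

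**Corollary 1** (dichotomy). *If $d=1$, then $\mathcal V_N(M)=\Theta(\log N)$. If $d\ge2$, then*
$$\nu N^{\frac{d-1}{3d+5}}\le\mathcal V_N(M)\le6\sqrt N.$$

By Proposition 2, $\sup_c\inf_\mu\mathcal D_N(\mu,c)=\Theta(\log N)$ in every market. With several assets, then, attaining that rate requires choosing the prior with the investor in view.

### 5.2 The sharp trade-off with two assets

**Proposition 5.** *Let $d=2$. There is a prior $\mu$ such that, for all $N$,*
$$\mathcal D_N(\mu,0)\le C\log N\qquad\text{and}\qquad\sup_c\mathcal D_N(\mu,c)\le CN^{1/5}\log^4N.$$

By Proposition 4, any priors with $\mathcal D_N(\mu,0)=N^{o(1)}$ leave some investor with a drawdown of at least $N^{1/5-o(1)}$. The exponent $1/5$ is therefore exact under that requirement.

### 5.3 Many assets

In large markets, linear constraints such as factor neutrality are enough to create the conflict. For $d\ge2$, let $M_d=\{(\pm e_i\pm e_j)/\sqrt2:i\ne j\}$.

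**Proposition 6.** *In market $M_d$, suppose $1\le D\le N/33$ and $\mathcal D_N(\mu,0)\le D$. Then some investor whose only friction is confinement to a linear subspace has*
$$\mathcal L_N(\mu,c)\ge\nu\min\{d,\,N/D\},$$
*where $\nu$ is absolute.*

**Corollary 2.** *If $d\ge\sqrt N$, then $\nu\sqrt N\le\mathcal V_N(M_d)\le6\sqrt N$, where $\nu$ is absolute.*

For $d\ge\sqrt N$, moving averages also trace out the frontier. Take $n_t=\min\{t,D\}$ with $\sqrt N\le D\le N/\log N$. Proposition 1 gives all investors drawdowns $O(D)$ and full-horizon regret $O(N/D)$, which matches Proposition 6.

## 6 Conclusion

Over a fixed horizon, mean-variance investors lose nothing in order of magnitude by sharing a forecast. Once performance must hold on every window, this remains true for one risky asset and fails for two. This gives a precise sense in which robust beliefs depend on preferences.

Two questions are not settled here. The exact exponent of $\mathcal V_N(M)$ for fixed $d\ge2$ is open; for two assets it lies between $1/11$ and $1/5$. Trading costs, which make Bayesian allocations depend on forecasts many periods ahead, are outside the model.

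# Appendix

## A Extensions

Suppose the market is complete, meaning $|M|=d+1$. A forecast then identifies a distribution over $M$.

**Proper losses.** Each $\ell_G$ is a proper loss that is Lipschitz in the forecast. When $d=1$, every Lipschitz proper loss is a multiple of some $\ell_G$. Proposition 3 thus gives $O(\log N)$ regret on all intervals for all Lipschitz proper losses on two outcomes. Corollary 1 shows that on three outcomes every deterministic forecaster has polynomial interval regret for some such loss.

**Log utility.** The dichotomy also holds for the objective used by Chassang (2018).

**Proposition A.1.** *Let $|M|=d+1$. Confine allocations to $|a|\le1/2$ and replace $u_c$ by $\log(1+\langle a,r\rangle)-c(a)$. Then Propositions 3 and 4 hold with constants depending on $M$, provided the friction in Proposition 4 may be any convex $c$ with $c(0)=0$.*

## B Proofs

### B.1 Proofs for Section 3

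**Proof of Proposition 1.** Since $|r_t-p_t|\le2$, smoothness gives
$$G_q(p_{t+1})\le G_q(p_t)+\langle\nabla G_q(p_t),r_t-p_t\rangle/n_t+2/n_t^2.$$
Hence
$$\ell_{G_q}(p_t,r_t)\le(n_t-1)G_q(p_t)-n_tG_q(p_{t+1})+2/n_t.$$
Sum over $I$, using $n_{t+1}-1\le n_t$ and $0\le G_q\le2$. □

**Proof of Lemma 1.** Let $\psi(f)=\tanh(2|f|)\,f/(2|f|)$, with $\psi(0)=0$. For $|z|\le b$, convexity gives $e^z\le\cosh b+z\sinh(b)/b$. Also $\cosh b\le e^{b^2/2}$. Taking $b=2|f|$, we obtain for $|\xi|\le2$
$$\exp(\langle f,\xi\rangle-2|f|^2)\le1+\langle\psi(f),\xi\rangle.\tag{4}$$

Let $w_s=1/(s(s+1))$ and
$$W_t(f,s)=\prod_{\tau=s}^t\big(1+\langle\psi(f_\tau(p_\tau)),p_\tau-r_\tau\rangle\big),$$
with empty products equal to one. The total $\sum_{s\ge1}w_s\int W_t(f,s)\,d\pi$ starts at $1$. In period $t$ it changes by $\langle\Phi(p_t),p_t-r_t\rangle$, where
$$\Phi(p)=\sum_{s\le t}w_s\int W_{t-1}(f,s)\,\psi(f_t(p))\,d\pi.$$

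The map $\Phi$ is continuous by dominated convergence. By Brouwer's theorem we may choose $p_t$ equal to the projection of $p_t-\Phi(p_t)$ on $\overline M$. Then $\langle\Phi(p_t),p_t-r\rangle\le0$ for all $r\in M$, so the total never exceeds $1$. Thus $\int W_t(f,s)\,d\pi\le s(s+1)$, and (4) completes the proof. □

**Proof of Proposition 2.** (i) Let $q(s,t)$ be the average of $r_s,\dots,r_{t-1}$, or $0$ if $t\le s$. For each of the $m$ value functions $G$ and each $s$, put mass $w_s/m$ on the test $f_t=\frac14\nabla G_{q(s,t)}$. By (3),
$$\langle f_t(p),p-r\rangle-2|f_t(p)|^2\ge\tfrac14\big[\ell_G(p,r)-\ell_G(q(s,t),r)\big].$$
By Lemma 1, on a window starting at $s$, the investor trails the forecasts $q(s,t)$ by at most $16\log(N+1)+4\log m$. By Proposition 1, those forecasts have regret at most $2+2\log N$ there.

(ii) Fix distinct $x,y\in M$. Draw $\theta$ uniformly from $[0,1]$, and let returns be i.i.d., equal to $x$ with probability $\theta$ and to $y$ otherwise. Call their mean $\bar r$. The frictionless investor's expected shortfall against $a=\bar r$ is $\frac12\sum_t\mathbb E|p_t-\bar r|^2$. After $n$ observations the expected posterior variance of $\theta$ is $1/(6(n+2))$. The shortfall is therefore at least $\frac{|x-y|^2}{12}\sum_{n=0}^{N-1}\frac1{n+2}$. □

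### B.2 Proofs for Section 4

**Proof of Proposition 3.**

*Step 1: thresholds.* Fix returns and a window $I$, and define
$$n(v)=\sum_{t\in I}\mathbf 1_{p_t>v},\qquad U(v)=\sum_{t\in I}\mathbf 1_{p_t>v}(p_t-r_t),\qquad Z(v)=\sum_{t\in I}(p_t-v)^+=\int_v^\infty n.$$
On $[-1,1]$,
$$G_q(p)=\int_q^1G''(v)(p-v)^+dv+\int_{-1}^qG''(v)(v-p)^+dv,$$
with $0\le G''\le1$. So the regret (2) is at most $\int_{-1}^1(U-Z)^+$, plus the same quantity computed from $(-p_t,-r_t)$.

We construct a measure $\pi$ on tests that controls the first integral. Lemma 1 is applied to the equal mixture of $\pi$ and its image under $f(p)\mapsto-f(-p)$, and the second integral is then controlled by symmetry.

*Step 2: the tests.* Let $\eta=1/192$. Under $\pi$, draw a finite set of integers $k_1>\dots>k_m\ge0$. The empty set has probability $1/2$, and each nonempty set has probability $4^{-k_1-1}$. Draw independent integers $j_i\ge1$ with probabilities $2^{-j_i}$. Draw $v_1$ uniformly on $[-1,1]$, and let the gaps $v_{i+1}-v_i$ be independent exponential variables with rates
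$$\lambda_i=\tfrac\eta2\,4^{k_{i+1}}2^{-k_i}.$$
The test is
$$f(p)=\eta\sum_ij_i2^{-k_i}\mathbf 1_{p>v_i}.$$
The $v_i$ have densities, so Lemma 1 applies. By Jensen's inequality, for every probability measure $Q\ll\pi$,
$$\mathbb E_Q\sum_{t\in I}\big[f(p_t)(p_t-r_t)-2f(p_t)^2\big]\le\mathbb E_Q\log\frac{dQ}{d\pi}+C\log N.\tag{5}$$

*Step 3: the choice of $Q$.* Let $S=\{v\in[-1,1]:U(v)>Z(v)\}$ and $K=\lfloor\log_4N\rfloor$. The sets
$$S_k=S\cap\{4^k\le n<4^{k+1}\},\qquad0\le k\le K,$$
partition $S$. Put $x_k=2^k|S_k|$, where $|S_k|$ is Lebesgue measure.

Independently for each $k$ with $x_k>0$, let $Q$ include $k$ with probability $x_k/\lceil x_k\rceil$. If $k$ is included, set its integer $j$ to $\lceil x_k\rceil$ and draw its threshold uniformly from $S_k$. Since $n$ is nonincreasing, the thresholds are in the required order. For every bounded measurable $g$,
$$\mathbb E_Q\sum_ij_i2^{-k_i}g(v_i)=\int_Sg.\tag{6}$$
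Also $\mathbb E_Q\sum_ij_i=\sum_kx_k$ and $\mathbb E_Q\sum_ij_i^2\le\sum_k(x_k+x_k^2)$.

*Step 4: the terms of (5).* By (6), the linear term equals $\eta\int_SU$. For the quadratic term,
$$\sum_{t\in I}f(p_t)^2=\eta^2\sum_{i,l}j_ij_l2^{-k_i-k_l}\,n(\max\{v_i,v_l\})\le4\eta^2\sum_{i,l}j_ij_l2^{-|k_i-k_l|}\le12\eta^2\sum_ij_i^2.$$

With respect to counting and Lebesgue measure, $Q$ has density at most $\prod_i2^{k_i}$. On the support of $Q$, the density of $\pi$ is at least
$$\tfrac12\,4^{-K-1}\,2^{-\sum_ij_i}\prod_{i<m}\lambda_ie^{-\lambda_i(v_{i+1}-v_i)}.$$
Since $2^{k_{i+1}}/\lambda_i=(2/\eta)2^{k_i-k_{i+1}}$, a telescoping product gives
$$\prod_i2^{k_i}\Big/\prod_{i<m}\lambda_i\le(8/\eta)^K.$$
Moreover $Z(v_i)\ge4^{k_{i+1}}(v_{i+1}-v_i)$, so $\lambda_i(v_{i+1}-v_i)\le\frac\eta2j_i2^{-k_i}Z(v_i)$. Using (6) again,
$$\mathbb E_Q\log\frac{dQ}{d\pi}\le C\log N+\sum_kx_k+\frac\eta2\int_SZ.$$

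*Step 5: conclusion.* Substituting in (5), and noting that $24\eta^2=\eta/8$,
$$\eta\int_S(U-Z)\le C\log N+\sum_k\Big(2x_k+\frac\eta8x_k^2\Big)-\frac\eta2\int_SZ.$$
For $v\in S_k$ we have $Z(v)\ge4^k|S_k\cap[v,1]|$. Hence $\int_SZ\ge\frac12\sum_kx_k^2$. The right side is therefore at most
$$C\log N+\sum_k\Big(2x_k-\frac\eta8x_k^2\Big)\le C\log N+\frac{8(K+1)}\eta.\qquad\square$$

### B.3 Proofs for Section 5

**Proof of Proposition 4.** Fix $\rho\in(0,1/2]$ with $2\rho B\subset\overline M$. For $|m|\le\rho$, let $P_m$ be the equal mixture of a fixed full-support distribution on $M$ with mean $0$ and a distribution on $M$ with mean $2m$. Then $P_m$ has mean $m$, and its variance in every unit direction is at least some $\sigma^2>0$ independent of $m$.

*Step 1: caps.* Let $0<\varepsilon\le\rho/10$, to be chosen later. Take a maximal set of unit vectors $u_1,\dots,u_K$ whose pairwise distances exceed $7\sqrt{\varepsilon/\rho}$. By a volume comparison, $K$ is of exact order $\varepsilon^{-(d-1)/2}$. Put
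$$m_j=\rho u_j,\qquad x_j(p)=\langle u_j,p\rangle-\rho,\qquad\Delta(p)=|p|-\rho.$$
If $\Delta(p)\le3\varepsilon$ and $x_j(p)\ge-2\varepsilon$, then $\langle u_j,p/|p|\rangle\ge1-5\varepsilon/\rho$, so
$$\big|u_j-p/|p|\big|^2\le10\varepsilon/\rho.\tag{7}$$
For given $p$ this holds for at most one $j$. In particular, $x_j(m_i)<-2\varepsilon$ for $j\ne i$.

*Step 2: a family of investors.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Let $\chi=\chi_0(\Delta/\varepsilon)$. For measurable sets $S_j\subset J=[-2\varepsilon,-\varepsilon]$, define
$$F=\tfrac14(\Delta^+)^2,\qquad H=\sum_j\int_{S_j}(x_j-v)^+dv,\qquad G^S=F+\kappa\chi H.$$
We claim that for a small constant $\kappa\in(0,1/4]$, independent of $\varepsilon$ and $S$, the function $F/2+\kappa\chi H$ is convex and $G^S\in\mathcal G$.

These functions have Lipschitz gradients, so it suffices to examine their Hessians almost everywhere. We have $0\preceq\nabla^2F\preceq\frac12\mathrm{Id}$. On $\{\Delta<3\varepsilon\}$, at most one term of $H$ is locally nonzero. There $0\preceq\nabla^2H\preceq\mathrm{Id}$, $0\le H\le5\varepsilon^2$, and $\nabla H=gu_j$ with $0\le g\le\varepsilon$.

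The derivatives of $\chi$ vanish outside the shell $\{2\varepsilon<\Delta<3\varepsilon\}$. At a point of the shell, split a vector $z$ into a radial part $z_\parallel$ and a tangential part $z_\perp$. By (7),
$$|\langle\nabla\chi,z\rangle\langle\nabla H,z\rangle|\le C|z_\parallel|\big(|z_\parallel|+\sqrt\varepsilon|z_\perp|\big).$$
Also $H\,|z^\top\nabla^2\chi\,z|\le C(|z_\parallel|^2+\varepsilon|z_\perp|^2)$. On the other hand,
$$z^\top\nabla^2F\,z=\tfrac12|z_\parallel|^2+\frac{\Delta}{2|p|}|z_\perp|^2\ge\tfrac12|z_\parallel|^2+\varepsilon|z_\perp|^2.$$
Thus $\nabla^2(\chi H)-\chi\nabla^2H$ lies between $-C\nabla^2F$ and $C\nabla^2F$, which proves the claim.

Since $G^S\ge F\ge0$ and $G^S(0)=0$, the associated friction is finite, nonnegative, and zero at the origin.

*Step 3: expected losses.* Write
$$\nabla G^S=\nabla F+\kappa\sum_j\int_{S_j}\beta_{j,v}\,dv,\qquad\beta_{j,v}=\chi\mathbf 1_{x_j>v}\,u_j+(x_j-v)^+\nabla\chi.$$
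We have $|\beta_{j,v}|\le b$ for a constant $b\ge1$. We claim that for all $p$ and $i$,
$$\ell_{G^S}(p,0)\ge0,\qquad\ell_{G^S}(p,m_i)\ge-2\varepsilon\kappa\int_{S_i}|\beta_{i,v}(p)|^2dv.\tag{8}$$
The first inequality is (1). For the second, suppose first that $\Delta(p)\le2\varepsilon$. Then
$$\ell_{G^S}(p,m_i)=\ell_F(p,m_i)+\kappa\sum_j\int_{S_j}\mathbf 1_{x_j(p)>v}\,(v-x_j(m_i))\,dv.$$
Here $\ell_F(p,m_i)\ge0$ by (1), and the terms with $j\ne i$ are nonnegative by Step 1. The term $j=i$ gives (8).

Suppose next that $\Delta(p)>2\varepsilon$. Then $\ell_F(p,m_i)\ge\Delta(p)^2/4\ge\varepsilon^2$. Applying (1) to the convex function $F/2+\kappa\chi H$ gives
$$\ell_{G^S}(p,m_i)\ge\varepsilon^2/2-\kappa H(m_i)\ge\varepsilon^2/2-2\kappa\varepsilon^2\ge0.$$

*Step 4: nature's strategy.* Let $T=\lceil8D/\varepsilon^2\rceil$, and assume $KT\le N$. Draw independent lengths $T_1,\dots,T_K$. Each is $0$ with probability $1/2$, is $T$ with probability $1/4$, and is otherwise uniform on $\{1,\dots,T\}$. Phase $j$ consists of $T_j$ independent draws from $P_{m_j}$. After the last phase, returns are drawn from $P_0$.

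Let $\xi_t$ be the current mean minus $r_t$. Given the lengths, $(\xi_t)$ is a martingale difference sequence. Define
$$Y_j(v)=\sum_{t=1}^N\langle\beta_{j,v}(p_t),\xi_t\rangle-2\varepsilon\sum_{t\in\text{phase }j}|\beta_{j,v}(p_t)|^2.$$
By (8), on every path and for every $S$,
$$\sum_{t=1}^N\ell_{G^S}(p_t,r_t)\ge\sum_{t=1}^N\langle\nabla F(p_t),\xi_t\rangle+\kappa\sum_j\int_{S_j}Y_j(v)\,dv.$$
On each path take $S_j=\{v\in J:Y_j(v)>0\}$. Then
$$\mathbb E\sup_S\sum_{t=1}^N\ell_{G^S}(p_t,r_t)\ge\kappa\sum_j\int_J\mathbb E\,Y_j(v)^+dv.\tag{9}$$

*Step 5: isolating one phase.* Fix $j$ and $v$, and condition on $T_1,\dots,T_{j-1}$. Generate a full-length phase $j$, of which nature uses the first $T_j$ draws. Let $X_l$ be the contribution to $Y_j(v)$ of the first $l$ periods of the phase, and $R$ the contribution of the periods before it.

Later periods contribute a term with conditional mean zero, so $\mathbb EY_j(v)^+\ge\mathbb E(R+X_{T_j})^+$. We have $(R+X_l)^+\ge X_l^+-R^-$ and $\mathbb ER^-=\mathbb ER^+$. The event $T_j=0$ therefore offsets the terms in $R^-$, leaving
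$$\mathbb EY_j(v)^+\ge\frac14\,\mathbb E\Big[X_T^++\frac1T\sum_{l=1}^TX_l^+\Big].$$

Let $A_l$ be the sum of $|\beta_{j,v}(p_t)|^2$ over the first $l$ periods of the phase. Let $\tau_n$ be the first $l$ with $A_l\ge nb^2$, or $T$ if there is none. The increments of $A$ are at most $b^2$, so those $\tau_n$ that are less than $T$ are distinct. For any $n_0\le T$, it follows that
$$\mathbb EY_j(v)^+\ge\frac1{4T}\sum_{n=1}^{n_0}\mathbb EX_{\tau_n}^+.\tag{10}$$

*Step 6: using the frictionless investor.* Compare her with the allocation $m_j$ over the full-length phase. This gives $\mathbb E\sum_t|p_t-m_j|^2\le2D$. By Markov's inequality, with probability at least $1/2$, at least $T/2$ periods of the phase have $|p_t-m_j|<\varepsilon$. In each of them $|\beta_{j,v}(p_t)|=1$. Hence, whenever $nb^2\le T/2$,
$$\mathbb EA_{\tau_n}\ge nb^2/2\qquad\text{and}\qquad A_{\tau_n}\le2nb^2.$$

Let $W=X_{\tau_n}+2\varepsilon A_{\tau_n}$. This is a stopped martingale with mean zero and $\mathbb EW^2\ge\sigma^2nb^2/2$. The sum of its squared increments is at most $8nb^2$. Burkholder's inequality bounds $\mathbb EW^4$ by a constant times the expected square of that sum, so $\mathbb EW^4\le Cn^2$. By Hölder's inequality,
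$$\mathbb EW^+=\tfrac12\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{2(\mathbb EW^4)^{1/2}}\ge\nu_1\sqrt n$$
for a constant $\nu_1>0$. Therefore $\mathbb EX_{\tau_n}^+\ge\nu_1\sqrt n-4\varepsilon nb^2$.

Let $\nu_2=\min\{(\nu_1/(8b^2))^2,\,4/b^2\}$, assume $\varepsilon^2\le\nu_2$, and set $n_0=\lfloor\nu_2/\varepsilon^2\rfloor$. Then $n_0b^2\le T/2$, and $\mathbb EX_{\tau_n}^+\ge\nu_1\sqrt n/2$ for all $n\le n_0$. By (10),
$$\mathbb EY_j(v)^+\ge\nu\varepsilon^{-3}/T\ge\nu/(\varepsilon D).$$

*Step 7: choice of scale.* Since $|J|=\varepsilon$, the right side of (9) is at least $\nu K/D$. Some sequence of returns and some $S$ therefore produce a net loss of that order. Finally, $KT\le C_0D\varepsilon^{-(d+3)/2}$ for a constant $C_0$, so we take $\varepsilon=(C_0D/N)^{2/(d+3)}$. This is as small as required when $D\le\nu N$, and it gives $K\ge\nu(N/D)^{(d-1)/(d+3)}$. □

**Proof of Corollary 1.** The case $d=1$ follows from Propositions 2 and 3. Let $d\ge2$, and for a prior $\mu$ put $D=\max\{1,\sup_c\mathcal D_N(\mu,c)\}$. By Proposition 4, either $D>\nu N$ or $D^2\ge\nu(N/D)^{(d-1)/(d+3)}$. In both cases $D\ge\nu N^{(d-1)/(3d+5)}$. By Proposition 2(ii), the supremum is at least a constant multiple of $D$. The upper bound is Proposition 1. □

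Proposition 5 needs an entropy estimate. We use two classical facts.

- A nonempty compact convex subset of $2B\subset\mathbb R^2$ is contained in a convex polygon with $O(h^{-1/2})$ vertices, at Hausdorff distance at most $h$ (Dudley, 1974).
- Convex functions on $[0,1]^2$ with given bounds on their size and Lipschitz constant have a uniform $\delta$-net of cardinality $\exp(O(1/\delta))$ (Bronshtein, 1976).

The dyadic treatment of the boundary below follows Guntuboyina and Sen (2013).

**Lemma B.1.** *Let $d=2$, $0<h\le1$ and $0<\delta\le1/4$. Write $G^h=\min\{G/h^2,16\}$. The nonnegative members of $\mathcal G$ can be split into at most*
$$\exp\Big(Ch^{-1/2}\delta^{-1}\log^2\frac1{\delta h}\Big)$$
*classes, within each of which the functions $G^h$ differ by at most $\delta$ on $2B$.*

**Proof.** Let $X=\{p\in2B:G(p)\le16h^2\}$. The functions for which $X$ is empty form one class. Otherwise take Dudley's polygon for $X$, replace each vertex by the corners of a square of the grid $h\mathbb Z^2$ containing it, and form the convex hull $P$. Then $X\subset P\subset X+3hB$, and there are at most $\exp(Ch^{-1/2}\log(2/h))$ choices of $P$. Fix one.

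On $2B\setminus P$ we have $G^h=16$. By (3), $\sqrt{2G}$ is 1-Lipschitz, so $|\nabla G|\le\sqrt{2G}\le9h$ on $P$. Thus on $P$ the function $g=G/h^2$ is convex, takes values in $[0,41]$, and is $(9/h)$-Lipschitz.

Triangulate $P$. Each triangle is the union of three parallelograms, each spanned by one vertex and the three edge midpoints. This gives $O(h^{-1/2})$ parallelograms. Parametrize each affinely by $[0,1]^2$. In these coordinates $g$ is $(C/h)$-Lipschitz, so it suffices to determine $g$ within $\delta/2$ on $[\gamma,1-\gamma]^2$, where $\gamma=\nu\delta h$.

The intervals $[2^{-k-1},2^{-k}]$, $k\ge1$, and their reflections about $1/2$ cover $[\gamma,1-\gamma]$ with $O(\log(1/\gamma))$ pieces. Their products are rectangles whose concentric doubles lie in $[0,1]^2$. After such a rectangle is rescaled to the unit square, boundedness and convexity make $g$ Lipschitz on it with an absolute constant. Apply Bronshtein's theorem to each rectangle and multiply the counts. □

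**Proof of Proposition 5.**

*Step 1: layers.* Fix a smooth nondecreasing $\theta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[4,\infty)$. Define $\phi$ by $\phi(0)=0$ and $\phi'(z)=\theta(z)-\theta(z/4)$. Then $0\le\phi'\le1$, and $\phi'$ vanishes outside $[1,16]$. For $h=2^{-k}$, $k\ge0$, and nonnegative $G\in\mathcal G$, put
$$f_h^G=\phi'(G/h^2)\nabla G=\nabla\big[h^2\phi(G^h)\big].$$
By (3), this field has norm at most $6h$ and an absolute Lipschitz constant.

For each $h$ and each $i\ge1$, fix representatives of the classes of Lemma B.1 with $\delta=4^{-i}$. Let $f_{h,i}$ be the field of the representative of $G$, and let $f_{h,0}=0$. The potentials of $f_h^G$ and $f_{h,i}$ differ by at most $4^{-i}h^2$ on $2B$. A Taylor expansion with step $2^{-i}h$ then gives
$$|f_h^G-f_{h,i}|\le C2^{-i}h\quad\text{on }B.\tag{11}$$
Moreover, $f_{h,i}$ vanishes at points of $B$ where $G<h^2/2$, because the representative is below $h^2$ there.

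*Step 2: the tests.* Give total mass $1/2$ to the tests of Proposition 2 for the frictionless investor. This secures her bound.

For each $k\ge0$, $i\ge1$ and $l\in\mathbb Z$, take the tests $2^l(f_{h,i}-f_{h,i-1})$ over all pairs of representatives. Give them equal shares of a mass proportional to $2^{-k-i-|l|}$, with overall total $1/2$. Apply Lemma 1.

*Step 3: one layer.* Fix a window $I$ and an investor. From now on write $G$ for the function $G_q$ in (2). Let $L=\lceil\log_2N\rceil$ and $n_h=\#\{t\in I:G(p_t)\ge h^2/2\}$. For $k,i\le L$ and $\lambda=2^l$ with $|l|=O(\log N)$, Lemmas 1 and B.1 give
$$\sum_{t\in I}\langle(f_{h,i}-f_{h,i-1})(p_t),p_t-r_t\rangle\le C\lambda4^{-i}h^2n_h+\frac{Ch^{-1/2}4^i\log^2N}\lambda.$$
The left side is zero if $n_h=0$. Otherwise choose $\lambda$ within a factor two of $4^ih^{-5/4}n_h^{-1/2}\log N$. The bound becomes $Ch^{3/4}\sqrt{n_h}\log N$. Summing over $i\le L$, and using (11) for the remainder,
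$$\sum_{t\in I}\langle f_h^G(p_t),p_t-r_t\rangle\le Ch^{3/4}\sqrt{n_h}\log^2N+Ch.$$

*Step 4: all layers.* Since $G\le2$ on $B$, there we have $\sum_{k=0}^Lf_h^G=\theta(4^LG)\nabla G$. By (3), this differs from $\nabla G$ by at most $3/N$. A geometric sum gives $\sum_hh^2n_h\le3\sum_{t\in I}G(p_t)$. The regret (2) is therefore at most
$$C+\sum_h\Big(Ch^{3/4}\sqrt{n_h}\log^2N-\tfrac13h^2n_h\Big)\le C+C\log^4N\sum_h\min\{h^{-1/2},\,h^{3/4}\sqrt N\}.$$
The two terms in the minimum meet at $h=N^{-2/5}$, and the sum is geometric on either side. It is $O(N^{1/5})$. □

**Proof of Proposition 6.** Let $T=\lceil32D\rceil$ and $K=\min\{\lfloor d/2\rfloor,\lfloor N/T\rfloor\}\ge1$. Draw independent $\varphi_1,\dots,\varphi_K$ with $(1+\varphi_j)/2\sim\mathrm{Beta}(2,2)$. Phase $j$ lasts $T$ periods and has returns
$$r_t=(e_{2j-1}+\zeta_te_{2j})/\sqrt2,$$
where, given the $\varphi$'s, the $\zeta_t$ are independent signs with mean $\varphi_j$. The distribution of the last phase continues until $N$.

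Confine an investor to the span of the orthonormal vectors
$$w_j=(e_{2j}-\varphi_je_{2j-1})\big/\sqrt{1+\varphi_j^2}.$$
Given the $\varphi$'s, each $w_j$ has expected return zero in every period. Her expected net loss is thus
$$\frac12\sum_{t,j}\mathbb E\langle w_j,p_t\rangle^2\ge\frac14\sum_j\sum_{t\in\text{phase }j}\mathbb E\,(p_{t,2j}-\varphi_jp_{t,2j-1})^2.$$
Let $V_t$ be the variance of $\varphi_j$ given the returns before $t$. By conditioning and Cauchy–Schwarz, each expectation on the right is at least
$$\mathbb E[p_{t,2j-1}^2V_t]\ge\frac{(\mathbb Ep_{t,2j-1})^2}{\mathbb E[1/V_t]}.$$

After $n<T$ periods of the phase, the probability of $k$ positive signs and the corresponding posterior variance are
$$\frac{6(k+1)(n-k+1)}{(n+1)(n+2)(n+3)}\qquad\text{and}\qquad\frac{4(k+2)(n-k+2)}{(n+4)^2(n+5)}.$$
Hence
$$\mathbb E[1/V_t]\le\frac{3(n+4)^2(n+5)}{2(n+2)(n+3)}\le4(T+4).$$

The frictionless investor's guarantee implies $\sum_{t\in\text{phase }j}\mathbb E(p_{t,2j-1}-1/\sqrt2)^2\le2D$. So $\mathbb Ep_{t,2j-1}\ge1/\sqrt8$ in all but at most $16D\le T/2$ periods of the phase. Each phase thus contributes at least $T/(256(T+4))\ge1/288$. Some realization of the $\varphi$'s and the returns gives a net loss of at least $K/288$. □

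**Proof of Corollary 2.** With $D$ as in the proof of Corollary 1, either $D>N/33$ or $D\ge\nu\min\{d,N/D\}$. Both give $D\ge\nu\sqrt N$. Conclude as before, noting that $M_d$ has diameter $2$. □

### B.4 Proofs for Appendix A

**Proof of Proposition A.1.** Every function on $M$ is affine, so
$$\log(1+\langle a,r\rangle)=\langle\alpha(a),r\rangle+\omega(a)\qquad(r\in M).$$
Here $\alpha$ and $\omega$ are smooth and vanish at $0$, and the derivative of $\alpha$ at $0$ is the identity.

*One asset.* Both returns are nonzero, so the objective is strongly concave in $a$, uniformly in $p$ and $c$. Its maximizer $a(p)$ is therefore $C$-Lipschitz in $p$. The value function $V$ is convex with derivative $\alpha(a(p))$, and the realized payoff is $-\ell_V(p,r)$. Extended affinely beyond $\overline M$, the function $V/C$ belongs to $\mathcal G$. Proposition 3 applies.

*Several assets: the frictionless investor.* Let $P$ be the unique distribution on $M$ with mean zero, and $\Sigma\preceq\mathrm{Id}$ its covariance. If her optimal allocation $a$ is interior, the first-order condition forces her belief to be $P(r)(1+\langle a,r\rangle)$, so that $a=\Sigma^{-1}p$.

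Shrink $\rho$ until $|\Sigma^{-1}m|\le1/4$ for all $|m|\le\rho$. Under $P_m$, her expected payoff is uniformly strongly concave and is maximized at $\Sigma^{-1}m$. If $|p-m|\ge\varepsilon$, her allocation is at least $\varepsilon$ away from that point, whether or not it is interior. This costs her at least $\nu\varepsilon^2$ in expectation. Step 6 of the proof of Proposition 4 therefore holds with $T=\lceil CD/\varepsilon^2\rceil$.

*Several assets: the losing investor.* It remains to realize a fixed multiple of each $G=G^S$ by a log investor. The conjugate $G^*$ is 1-strongly convex. Since $0\le G^*\le F^*$, it is $C$-Lipschitz on $4B$.

For small $s>0$, the map $\Lambda(z)=\alpha(sz)/s$ is within $O(s)$ of the identity in $C^2(2B)$. It is thus injective, and its image contains $B\supset\nabla G(\overline M)$. Define
$$c(sz)=s\,G^*(\Lambda(z))+\omega(sz)\qquad(|z|\le2),$$
and $c=+\infty$ elsewhere. Then $c(0)=0$.

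At each $z$, the function $z'\mapsto c(sz')/s$ exceeds an affine function that agrees with it at $z$ by at least $\frac12|\Lambda(z')-\Lambda(z)|^2-Cs|z'-z|^2$. This is nonnegative for a small $s$ depending only on $M$, so $c$ is convex.

This investor's payoff at $a=sz$ is $s[\langle\Lambda(z),r\rangle-G^*(\Lambda(z))]$. She chooses $\Lambda(z)=\nabla G(p)$ and receives $-s\,\ell_G(p,r)$. Her net loss is $s$ times the one found in Proposition 4. □

## References

Adamskiy, D., W. M. Koolen, A. Chernov, and V. Vovk (2016): "A closer look at adaptive regret," *Journal of Machine Learning Research*, 17.

Bauschke, H. H. and P. L. Combettes (2011): *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer.

Bechavod, Y., J. Lu, and A. Roth (2025): "Dynamic regret bounds for online omniprediction with long term constraints," arXiv:2510.07266.

Bronshtein, E. M. (1976): "ε-entropy of convex sets and functions," *Siberian Mathematical Journal*, 17.

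Chassang, S. (2018): "Mostly prior-free asset allocation," *Journal of Risk*.

Chernov, A. and V. Vovk (2009): "Prediction with expert evaluators' advice," *Algorithmic Learning Theory*.

Dudley, R. M. (1974): "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, 10.

Frongillo, R., H. Luo, N. A. Mehta, and J. Schneider (2026): "Toward simultaneously optimal regret in U-calibration," arXiv:2606.18527.

Guntuboyina, A. (2012): "Optimal rates of convergence for convex set estimation from support functions," *Annals of Statistics*, 40.

Guntuboyina, A. and B. Sen (2013): "Covering numbers for convex functions," *IEEE Transactions on Information Theory*, 59.

Hazan, E. and C. Seshadhri (2009): "Efficient learning algorithms for changing environments," *International Conference on Machine Learning*.

Kleinberg, R., R. Paes Leme, J. Schneider, and Y. Teng (2023): "U-calibration: Forecasting for an unknown agent," *Conference on Learning Theory*.

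Liu, J., H. Luo, and L. J. Ratliff (2026): "Omniprediction for all mixable proper losses and beyond," arXiv:2610.41023.

Luo, H., S. Senapati, and V. Sharan (2024): "Optimal multiclass U-calibration error and beyond," arXiv:2405.19374.

Rakhlin, A. and K. Sridharan (2014): "Online non-parametric regression," *Conference on Learning Theory*.

Schervish, M. J. (1989): "A general method for comparing probability assessors," *Annals of Statistics*, 17.

Vovk, V., A. Takemura, and G. Shafer (2005): "Defensive forecasting," *Artificial Intelligence and Statistics*.
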